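# Beyond Pairwise Bounds: With Two Outcomes, a Stochastically Improving Intervention Can Provably Harm Almost Everyone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in evaluating an intervention is whether the data prove that it harms some individuals. For a scalar outcome, they cannot if every treatment is replaced by one with a stochastically larger outcome. We show that this principle fails completely for two outcomes, where a subject is harmed if either outcome worsens. For every $k$ and $\varepsilon>0$, we construct a very large experiment with a vector dose and two outcomes in which any $k$ doses are jointly compatible with monotone response. Yet a fixed dose-increasing intervention harms at least a fraction $1-\varepsilon$ of subjects in every compatible causal model. We then determine how many outcomes this phenomenon requires for standard couplings of stochastic interventions. It never occurs for a fixed shift. For independent interventions, the provably harmed fraction can approach one if and only if there are at least four outcomes. With four or more outcomes and interventions on disjoint finite sets of treatments, we find the exact worst case for every coupling.

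**Keywords:** Causal effect heterogeneity · Treatment harm rate · Stochastic interventions · Realizable monotonicity

## 1 Introduction

An intervention that benefits a population may harm some of its members. The treatment harm rate (THR) measures how many are harmed [Shen et al., 2013; Kallus, 2022]. Kawakami and Tian [2026] measure the total amount of harm, by splitting the average effect of a pair of stochastic interventions into a positive and a negative contribution. Neither quantity is identified in general. Their lower bounds state how much harm the data prove.

Kawakami and Tian obtain their lower bounds by comparing treatments two at a time and integrating. The result is sharp because, for a scalar outcome, the quantile coupling is optimal for all pairs at once; see also Balakrishnan et al. [2023]. In particular, if every comparison shows a stochastic improvement, the data are compatible with nobody being harmed. In the terms of Sarvet and Stensrud [2023], counterfactual harm cannot be detected unless some interventionist comparison is unfavorable.

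Trials usually record several outcomes, such as efficacy and tolerability. For two treatments, the same principle holds by Strassen's theorem [Strassen, 1965]. It also holds along an increasing sequence of treatments [Kamae et al., 1977]. The closest earlier work is that of Fill and Machida [2001], who showed that it can fail for partially ordered families and studied which orders exclude failure. Their results concern whether an exactly monotone coupling exists. They leave open whether the failure is confined to a limited part of the population. Recent bounds under monotone response treat scalar outcomes [Nutz and Wang, 2022; Côté and Wang, 2026], and Kawakami et al. [2024] handle vector outcomes by imposing a total order.

In this paper, we ask how much harm an experiment can prove when every comparison in it is favorable. We call this *hidden harm*.

First, we show that with two outcomes the hidden harm rate can be arbitrarily close to one (Theorem 3). This remains true when any fixed number of treatments can be explained jointly without harm. The negative contribution can also exceed the average effect by an arbitrary factor (Proposition 5).

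Next, we fix the coupling of the two interventions. For disjoint finite sets of treatments and at least four outcomes, the worst case is exactly one minus the weight of a maximum spanning forest (Theorem 6).

Finally, for independent interventions and at most three outcomes, we show that some compatible model spares a fixed fraction of subjects (Theorem 7). Appendix A summarizes the results, and Appendix B contains the proofs.

## 2 Notation and Background

The treatment $X$ takes values in a Borel set $\Omega_X\subseteq\mathbb R^p$. The outcome $Y$ takes values in $\mathbb R^m$, and larger values are better. Vectors are ordered coordinatewise, and $y_+$ is the coordinatewise positive part. We write $\mathbb I(\cdot)$ for the indicator and $t_{\le j}=(t_1,\dots,t_j)$.

**Structural causal models.** We work with the model $Y:=f_Y(X,W,U)$ and its potential outcomes $Y_x$. All statements are conditional on a covariate value $W=w$, which we suppress.

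**Assumption 1 (Identified marginals).** The law $F_x$ of the vector $Y_x$ is known for every $x\in\Omega_X$ and depends measurably on $x$.

This is what conditional exogeneity and positivity provide. A *compatible model* is a jointly measurable response $Y_x=f(x,U)$ with $Y_x\sim F_x$ for every $x$. Drawing $X$ independently of $U$ turns it into a structural causal model that reproduces the data.

**Stochastic interventions.** As in Kawakami and Tian [2026], a pair of interventions $(X^{\pi_0},X^{\pi_1})$ has a joint law $\kappa$ with marginals $\pi_0,\pi_1$ and is independent of $U$. Their two named cases are *independent interventions*, $\kappa=\pi_0\otimes\pi_1$, and *shifts*, $X^{\pi_1}=X^{\pi_0}+d$.

**Causal effect measures.** A subject is harmed if at least one outcome decreases, so
$$\mathrm{THR}=\mathbb P\big(Y_{X^{\pi_0}}\not\le Y_{X^{\pi_1}}\big).$$
Summing the contributions of Kawakami and Tian over the $m$ outcomes gives
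$$\text{P-CPICE}=\mathbb E\big\|(Y_{X^{\pi_1}}-Y_{X^{\pi_0}})_+\big\|_1,\qquad \text{N-CPICE}=\mathbb E\big\|(Y_{X^{\pi_0}}-Y_{X^{\pi_1}})_+\big\|_1.$$
For integrable outcomes, their difference is the summed average effect, CPICE, which is identified.

**Stochastic order.** We write $F\preceq G$ if $\int u\,dF\le\int u\,dG$ for every bounded increasing Borel function $u$. Strassen's theorem states that $F\preceq G$ if and only if there are $Y\sim F$ and $Y'\sim G$ with $Y\le Y'$ almost surely.

## 3 Hidden Harm under General Couplings

### 3.1 Definition and first examples

**Definition 1 (Sharp lower bounds).** $\mathrm{THR}^L$ and $\text{N-CPICE}^L$ are the infima of THR and N-CPICE over all compatible models.

**Assumption 2 (Stochastic improvement).** $F_{x_0}\preceq F_{x_1}$ for $\kappa$-almost every $(x_0,x_1)$.

Under Assumption 2, every increasing utility weakly favors the new treatment on average. By Strassen's theorem, the integrated pairwise lower bounds on THR and N-CPICE are zero. A positive value of $\mathrm{THR}^L$ is therefore hidden harm.

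**Proposition 2 (No hidden harm).** *Under Assumptions 1 and 2, if $m=1$ or $\kappa$ is a shift, then $\mathrm{THR}^L=\text{N-CPICE}^L=0$.*

The following example, of the kind found by Fill and Machida [2001], shows that hidden harm exists.

**Example 1 (Two binary outcomes).** Let $\kappa$ be uniform on $\{a,a'\}\times\{b,b'\}$. Let the laws of $Y_a,Y_{a'},Y_b,Y_{b'}$ be uniform on
$$\{00,11\},\qquad\{10,01\},\qquad\{10,11\},\qquad\{01,11\},$$
respectively. Assumption 2 holds. For each subject, the number of harmful switches among the four is at least
$$1+\mathbb I(Y_a=11)-\mathbb I(Y_b=11)-\mathbb I(Y_{b'}=11).$$
This has mean $1/2$, so $\mathrm{THR}^L\ge1/8$. An equal mixture of the response profiles $(11,01,11,11)$ and $(00,10,10,01)$ attains the bound.

### 3.2 Two outcomes can hide almost universal harm

**Theorem 3 (Almost universal hidden harm).** *For every integer $k\ge2$ and every $\varepsilon\in(0,1)$, there are a dimension $p$, laws $(F_x)_{x\in[0,1]^p}$ with densities on a bounded subset of $\mathbb R^2$, and a finitely supported coupling $\kappa$ with $X^{\pi_0}\le X^{\pi_1}$, such that:*

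1. *For any set of at most $k$ treatments, some compatible model has $Y_x\le Y_{x'}$ almost surely for all $x\le x'$ in that set. In particular, $F_x\preceq F_{x'}$ whenever $x\le x'$.*
2. *Every compatible model has $\mathrm{THR}\ge1-\varepsilon$.*

Thus monotone treatment response [Manski, 1997] cannot be refuted from any $k$ arms, although the full experiment proves that it fails for almost every subject.

The construction uses the two outcomes to encode the endpoints of an interval. An old treatment produces a long binary string, and a new treatment produces a shorter one. The switch is harmless when the short string is a prefix of the long one. The string laws have $K$ parameters, and compared treatments differ by order $K^{-1/2}$ in each shared parameter.

These differences are small in total variation, an effect exploited by Raz [2008] and Kindler et al. [2008]. For any one prefix length, correlated sampling [Kleinberg and Tardos, 2002] would therefore make almost all switches harmless. The key step is that no response function can succeed for a fixed positive fraction of the lengths.

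**Lemma 4 (Prefixes cannot be matched).** *Let $\lambda,R$ be positive integers, $K=4^R$ and $M=\lambda2^R$. Let $t$ be uniform on $[0,M+1]^K$. Let $z=t+\xi$, where the $\xi_i$ are independent of each other and of $t$, with density $\cos^2(\pi\xi/2)$ on $[-1,1]$.*

*Let $a:\mathbb R^K\to\{0,1\}^K\cup\{*\}$ be measurable. Suppose that, whenever $a(z)\ne*$, we have $a_i(z)=0$ if $z_i<1$ and $a_i(z)=1$ if $z_i\ge M$. For measurable $b_j:\mathbb R^j\to\{0,1\}^j$, let $S_j$ be the event that $a(z)\neq *$ and $b_j(t_{\le j})$ is a prefix of $a(z)$. Then*
$$\Big(\frac1K\sum_{j=1}^K\mathbb P(S_j)\Big)^2\le4^{-R}+2\Big(\frac{120\lambda}{\sqrt R}\Big)^{1/4}.$$

**Remark.** The harm in Theorem 3 cannot be attributed to a particular outcome. Applying the quantile coupling to either outcome makes that outcome harmless. Part 2 is nevertheless stable. Changing each law used by $\kappa$ by at most $\eta$ in total variation changes $\mathrm{THR}^L$ by at most $2\eta$, by maximal coupling of each response.

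### 3.3 Hidden negative contributions

The harms in Theorem 3 may be small in size. A separate argument shows that their total is not controlled by the average effect. It combines a theorem of Naor and Schechtman [2007] with the link between simultaneous couplings and $L^1$ embeddings used by Charikar [2002] and Li and Anantharam [2019].

**Proposition 5 (Forced cancellation).** *For every $C>0$, there is an experiment with finitely many treatments and two bounded outcomes that satisfies Assumptions 1 and 2 and has*
$$\text{N-CPICE}^L>C\cdot\mathrm{CPICE}>0.$$

For large $C$, the positive and negative contributions nearly cancel in every compatible model, although the pairwise lower bound on the negative contribution is zero.

## 4 Hidden Harm under a Given Coupling

The coupling in Theorem 3 was designed together with the outcome laws. We now take the coupling as given.

### 4.1 The exact worst case with four outcomes

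Suppose that $\pi_0$ and $\pi_1$ have disjoint finite supports $\mathcal A$ and $\mathcal B$. Regard pairs in $\mathcal A\times\mathcal B$ as edges of a bipartite graph, and set
$$\tau(\kappa)=\max\{\kappa(T):T\subseteq\mathcal A\times\mathcal B\text{ contains no cycle}\}.$$

**Theorem 6 (Exact worst case).** *Let $\pi_0$ and $\pi_1$ have disjoint finite supports. Under Assumptions 1 and 2, for any number of outcomes,*
$$\mathrm{THR}^L\le1-\tau(\kappa).$$
*For every $m\ge4$, there are laws with $F_a\preceq F_b$ for all $(a,b)\in\mathcal A\times\mathcal B$ that attain equality for all such $\kappa$ simultaneously.*

**Example 2 (Eight arms).** For independent uniform interventions on $A$ old and $B$ new treatments, the worst case is $(1-1/A)(1-1/B)$. Take four old treatments, four new treatments and four outcomes. Every new treatment can dominate every old one, while the data prove that at least $9/16$ of subjects are harmed.

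### 4.2 Independent interventions with at most three outcomes

**Theorem 7 (Limits under independent interventions).** *Under Assumptions 1 and 2, let $\kappa=\pi_0\otimes\pi_1$, with arbitrary marginals.*

1. *If $m\le3$, then $\mathrm{THR}^L\le23/24$.*
2. *For every $m$, if the outcomes under both interventions are integrable, then $\text{N-CPICE}^L\le\mathrm{CPICE}$.*

The results combine as follows.

**Corollary 8 (Outcome thresholds).** *Under Assumptions 1 and 2, the supremum of $\mathrm{THR}^L$ over all experiments with $m$ outcomes equals one if and only if $m\ge2$. Over independent interventions, it equals one if and only if $m\ge4$. Over shifts, it is zero for every $m$.*

A related change between dimensions three and four occurs in incidence bounds for points and orthants; see Chan and Har-Peled [2023].

## 5 Conclusion

The sharpness of pairwise lower bounds for every coupling is special to scalar outcomes. With two outcomes, the pairwise bound on the harm rate can be zero while the sharp bound is nearly one. A multi-arm experiment can thus carry information about individual harm that is absent from all of its small sub-experiments.

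These are identification results, and they do not say how often hidden harm arises in practice. The experiments of Theorem 6 can be small, but those of Theorem 3 are astronomically large, and their dose dimension depends on $k$ and $\varepsilon$. We do not know whether a fixed dose dimension suffices there. For independent interventions with two or three outcomes, the worst case lies between $1/8$ and $23/24$, and its value is open.

# Appendix

## A Summary Table of Hidden Harm

The entries give the supremum of $\mathrm{THR}^L$ under Assumptions 1 and 2. The pairwise lower bound is zero in every cell.

| Coupling | One outcome | Two or three outcomes | Four or more outcomes |
|---|---|---|---|
| Shift | 0 | 0 | 0 |
| Independent | 0 | between $1/8$ and $23/24$ | 1 |
| Arbitrary | 0 | 1 | 1 |

## B Proofs

We use three tools throughout.

**Measurable couplings.** There is a measurable family $\gamma_{x,x'}$ of couplings of $F_x$ and $F_{x'}$ that is concentrated on $\{y\le y'\}$ whenever $F_x\preceq F_{x'}$. Indeed, optimal plans for a bounded continuous cost can be selected measurably [Villani, 2009, Corollary 5.22]. For the cost $\min\{1,\|(y-y')_+\|_1\}$, the optimal value for an ordered pair is zero by Strassen's theorem. We take jointly measurable conditional laws and realize draws from them as measurable functions of uniform variables.

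**Gluing.** Couplings with consistent marginals, prescribed on the edges of a finite forest, can be realized jointly. Sample each root, and then sample each child conditionally on its parent.

**Prefix code.** Fix a base $b\ge2$ and a length $n$. The integers whose $n$-digit expansion starts with a string $r$ form an interval $[\alpha,\beta]$. Put $c(r)=(-\alpha,\beta)\in\mathbb Z^2$. For a string $s$ of length $n$,
$$c(s)\le c(r)\iff r\text{ is a prefix of }s.\tag{1}$$

### Proof of Proposition 2

If $m=1$, set $Y_x=F_x^{-1}(U)$ with $U$ uniform.

A shift by $d=0$ harms nobody. For $d\ne0$, extend $F$ to $\mathbb R^p$ by a fixed law outside $\Omega_X$. Write each $x$ uniquely as $x^\circ+nd$ with $n\in\mathbb Z$ and $0\le\langle x^\circ,d\rangle<\|d\|_2^2$. Draw $Y_{x^\circ}\sim F_{x^\circ}$. Generate $Y_{x^\circ+nd}$ recursively in both directions from the conditional laws of $\gamma_{x,x+d}$, using one independent uniform variable for each $n$. This gives a compatible model in which $(Y_x,Y_{x+d})\sim\gamma_{x,x+d}$ for every $x$. It has no harm. ∎

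### Proof of Lemma 4

Put $L=M+1$, so that $L\le2\lambda\sqrt K$. Fix $J\in\{1,\dots,K\}$ in Steps 1–3.

**Step 1: Smoothness.** For $s\in\{0,1\}^J$, let $w_s(t)$ be the conditional probability, given $t$, that $a(z)\ne*$ and $a(z)$ starts with $s$. Then $\sum_sw_s\le1$.

The noise density is $C^1$ on $\mathbb R$ with compact support. Hence $w_s$ is $C^1$, and
$$\partial_iw_s(t)=\mathbb E\big[\mathbb I(a(t+\xi)\text{ starts with }s)\,\psi(\xi_i)\big],\qquad\psi(\xi)=\pi\tan(\pi\xi/2).$$
The variables $\psi(\xi_i)$ are independent, with mean zero and second moment $\pi^2$. Bessel's inequality gives $\sum_i(\partial_iw_s)^2\le\pi^2w_s$. Therefore
$$e_i:=\mathbb E\sum_s(\partial_iw_s)^2\quad\text{satisfies}\quad\sum_ie_i\le\pi^2.\tag{2}$$

For a string $r$ of length at most $J$, let $u_r=\sum_sw_s^2$, where the sum is over the $s$ that start with $r$. For $0\le j\le l\le J$, define
$$q(j,l)=\mathbb E\sum_{r\in\{0,1\}^j}\big(\mathbb E[u_r\mid t_{\le l}]\big)^2\in[0,1].$$
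This is nonincreasing in $j$, because splitting a nonnegative number decreases the sum of squares. It is nondecreasing in $l$ by Jensen's inequality.

**Step 2: A local inequality.** For $0\le j<i\le l\le J$, put
$$\Delta=[q(j,l)-q(i,l)]+[q(j,l)-q(j,i-1)]\ge0.$$
We claim that
$$q(j,i-1)\le4\Delta+8L\sqrt{\Delta e_i}.\tag{3}$$

For $r\in\{0,1\}^j$ and $v\in\{0,1\}$, let $f_r^v=\mathbb E[\sum_sw_s^2\mid t_{\le l}]$, where the sum is over the $s$ that start with $r$ and have $s_i=v$. These functions are $C^1$. Put
$$f_r=f_r^0+f_r^1,\qquad h_r=f_r^0-f_r^1,$$
and let $\bar f_r$ be the average of $f_r$ over $t_i$.

By Jensen's inequality, $\mathbb E\sum_r\bar f_r^2\ge q(j,i-1)$. Thus
$$\mathbb E\sum_r(f_r-\bar f_r)^2\le q(j,l)-q(j,i-1).$$
Splitting each $f_r^v$ according to prefixes of length $i$ gives $\mathbb E\sum_{r,v}(f_r^v)^2\ge q(i,l)$. Thus
$$2\,\mathbb E\sum_rf_r^0f_r^1\le q(j,l)-q(i,l).$$
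Let $G_r=(\bar f_r-|h_r|)^2$. Since $f_r-|h_r|=2\min(f_r^0,f_r^1)$, we have $G_r\le2(f_r-\bar f_r)^2+8f_r^0f_r^1$. Consequently,
$$\mathbb E\sum_rG_r\le4\Delta.\tag{4}$$

We now use the one-dimensional estimate of Modica and Mortola [1977]. Fix all coordinates except $t_i$. The constraint on $a$ gives $f_r^1=0$ at $t_i=0$ and $f_r^0=0$ at $t_i=L$. So $h_r$ vanishes at some $t_i$, and there $G_r=\bar f_r^2$. Since $|\partial_iG_r|\le2\sqrt{G_r}\,|\partial_ih_r|$ almost everywhere, we have at every $t_i$
$$\bar f_r^2\le G_r+2\int_0^L\sqrt{G_r}\,|\partial_ih_r|\,dt_i.\tag{5}$$
Cauchy–Schwarz and $\sum_sw_s^2\le1$ give
$$\sum_r|\partial_ih_r|\le2\,\mathbb E\Big[\Big(\sum_s(\partial_iw_s)^2\Big)^{1/2}\,\Big|\,t_{\le l}\Big],$$
so $\mathbb E\sum_r(\partial_ih_r)^2\le4e_i$. Sum (5) over $r$, take expectations, and apply (4) and Cauchy–Schwarz. This proves (3).

**Step 3: Choosing a scale.** For $\ell\ge0$, let
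$$Q_\ell=\frac1K\sum_{j=0}^{J-\ell}q(j,j+\ell),$$
with empty sums equal to zero. For $\ell+1\le i\le J-\ell$, let $\Delta_{i,\ell}$ be the value of $\Delta$ for $j=i-1-\ell$ and $l=i+\ell$. Put $D_\ell=K^{-1}\sum_i\Delta_{i,\ell}$.

Over this range of $i$, the terms $q(i-1-\ell,i+\ell)$ sum to $KQ_{2\ell+1}$. The terms $q(i,i+\ell)$ sum to at least $KQ_\ell-(\ell+1)$, and so do the terms $q(i-1-\ell,i-1)$. Hence
$$D_\ell\le2(Q_{2\ell+1}-Q_\ell)+2(\ell+1)/K.$$
Sum this over $\ell=2^n-1$ for $n=0,\dots,R-1$. The first part telescopes, and the total is at most $4$. So one of these $\ell$ has $D_\ell\le4/R$.

For this $\ell$, use $q(i-1,i-1)\le q(i-1-\ell,i-1)$ and (3). At most $2\ell$ indices $i\in\{1,\dots,J\}$ lie outside the allowed range. By (2) and Cauchy–Schwarz,
$$\frac1K\sum_{j=0}^{J-1}q(j,j)\le\frac{2\ell}K+4D_\ell+8\pi L\sqrt{\frac{D_\ell}K}\le\frac{17}R+\frac{32\pi\lambda}{\sqrt R}\le\frac{120\lambda}{\sqrt R}.\tag{6}$$

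**Step 4: Second moment.** Abbreviate $b_j=b_j(t_{\le j})$. For $j<J$, two applications of Jensen's inequality give
$$\mathbb P(S_j\cap S_J)=\mathbb E\big[w_{b_J}\,\mathbb I(b_j\text{ is a prefix of }b_J)\big]\le\big(\mathbb E\,u_{b_j}\big)^{1/2}\le q(j,j)^{1/4}.$$
The last step uses that $b_j$ depends only on $t_{\le j}$. By (6) and concavity, for every $J$,
$$\frac1K\sum_{j<J}\mathbb P(S_j\cap S_J)\le\Big(\frac{120\lambda}{\sqrt R}\Big)^{1/4}.$$
Let $V=K^{-1}\sum_j\mathbb I(S_j)$. Expanding $\mathbb EV^2$ and using $(\mathbb EV)^2\le\mathbb EV^2$ proves the lemma. ∎

### Proof of Theorem 3

We may assume $k\ge4$. Choose an integer $\lambda$ with $\eta:=\pi/(2\lambda)\le\varepsilon/6$. Then choose $R$ so that the right side in Lemma 4 is at most $\eta^2$. Let $K,M,t,z$ be as in that lemma.

**Step 1: A finite experiment.** Define $g(n)=\sin^2(\pi n/(2M))$ for $0\le n\le M$, with $g(n)=0$ for $n<0$ and $g(n)=1$ for $n>M$. Use the prefix code with base $2$ and length $K$. Put $\bot=(-2^K,-2^K)$ and $\top=(2^K,2^K)$. There are two kinds of arms.

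- An *old arm* is a vector $x\in\{-1,\dots,M+1\}^K$. With probability $\eta$, its outcome is $\bot$. Otherwise it is $c(s)$, where $s$ has $K$ independent bits with means $g(x_i)$.
- A *new arm* is a pair $(j,x')$ with $1\le j\le K$ and $x'\in\{0,\dots,M\}^j$. With probability $\eta$, its outcome is $\top$. Otherwise it is $c(r)$, where $r$ has $j$ independent bits with means $g(x_i')$.

Let $\kappa_0$ be the law of the pair $\big(\lfloor z\rfloor,(j,\lfloor t_{\le j}\rfloor)\big)$, where $j$ is uniform on $\{1,\dots,K\}$ and independent of $(t,z)$.

Consider a pair in the support of $\kappa_0$. It has $|x_i-x_i'|\le1$ for $i\le j$, so corresponding bits have Hellinger affinity at least $\cos(\pi/(2M))$. The total variation distance $\theta$ between the laws of $s_{\le j}$ and $r$ therefore satisfies
$$\theta\le\sqrt{1-\cos^{2K}(\pi/(2M))}\le\frac{\pi\sqrt K}{2M}=\eta.$$
Couple mass $(1-\eta)(1-\theta)$ so that $r=s_{\le j}$. Pair the remaining old strings with $\top$ and the remaining new strings with $\bot$. This is possible because each remainder has mass $(1-\eta)\theta\le\eta$. Pair the leftover mass at $\bot$ with that at $\top$. By (1), this coupling is ordered. So every pair in the support is stochastically ordered.

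A *profile* assigns to each arm a point in the support of its outcome law. Call a pair *matched* by a profile if neither outcome is $\bot$ or $\top$ and the old outcome is at most the new one.

A profile defines functions $a$ and $b_j$ by reading the strings at the rounded arguments. Use $*$ for $\bot$ and for arguments of $a$ outside the range of arms. Use any string for $\top$ and for arguments of $b_j$ outside the range. The values $g=0$ and $g=1$ enforce the constraint of Lemma 4. Hence
$$\kappa_0(\text{matched pairs})\le\eta\quad\text{for every profile.}\tag{7}$$

**Step 2: Removing short cycles.** We use the deletion method of Erdős [1959]. Let $N$ be the number of arms. Replace each arm by $n$ copies with the same law. Make $T=Dn$ independent draws, each consisting of a pair from $\kappa_0$ and independent uniform copies of its two arms. The integer $D$ is chosen below.

Fix a profile on the copies. Selecting one random copy of each arm and averaging (7) shows that a draw is matched with probability at most $\eta$. By Hoeffding's inequality and a union bound, the probability that some profile matches more than $2\eta T$ draws is at most
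$$(2^K+1)^{nN}e^{-2\eta^2Dn}.$$
Fix $D$ so large that this tends to zero as $n\to\infty$.

The draws form a bipartite multigraph. Its expected number of cycles of length $h$, counting repeated pairs as cycles of length two, is at most $(nN)^hT^hn^{-2h}=(ND)^h$. This does not depend on $n$.

For large $n$, some realization therefore has at most $T/2$ cycles of length at most $k$, and no profile matching more than $2\eta T$ draws. Delete one draw from each such cycle. The resulting graph $\Gamma$ has no cycle of length at most $k$, and every profile matches at most a fraction $4\eta$ of its edges.

Let $\kappa$ be uniform on the edges of $\Gamma$. In any compatible model, almost every subject's responses form a profile. A harmless switch is matched, or has old outcome $\bot$, or has new outcome $\top$. Thus
$$1-\mathrm{THR}\le4\eta+\eta+\eta\le\varepsilon.\tag{8}$$

**Step 3: A factorial experiment.** Let $p$ be the number of vertices of $\Gamma$, and identify $\{0,1\}^p$ with sets of vertices. Order the vertices by $v<v'$ when $v$ is old, $v'$ is new and they are adjacent. Add a least element $\bot$ and a greatest element $\top$, with the corresponding constant outcomes.

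For a new vertex $v'$, let $N[v']$ consist of $v'$ and its neighbors. Define $\sigma(S)$ by the first rule that applies:

- $\sigma(\emptyset)=\bot$;
- $\sigma(\{v\})=v$ for an old vertex $v$;
- $\sigma(S)=v'$ if $S\subseteq N[v']$ for a new vertex $v'$;
- $\sigma(S)=\top$ otherwise.

In the third rule, $S$ contains $v'$ or two old vertices. Since $\Gamma$ has no 4-cycle, $v'$ is unique. Every subset of $N[v']$ is mapped to $\bot$, to a neighbor of $v'$, or to $v'$. Hence $\sigma$ is increasing.

Give treatment $S$ the outcome law of $\sigma(S)$. Move the mass of $\kappa$ from each edge $(v,v')$ to the ordered pair $(\{v\},N[v'])$. The bound (8) still holds.

The images of any $k$ treatments span a forest in $\Gamma$. Glue ordered couplings along that forest and set $Y_S=Y_{\sigma(S)}$. This proves part 1 on $\{0,1\}^p$.

**Step 4: Continuous treatments and outcomes.** Let $V$ be uniform on $(0,1)^p$ and $Z$ uniform on $[0,1)^2$, independently. For $x\in[0,1]^p$, let $F_x$ be the law obtained by drawing an outcome of the treatment $\{i:V_i\le x_i\}$ and adding $Z$. These laws have densities on a common bounded set.

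For any $k$ treatments, use the same $V$ and $Z$, and apply Step 3 conditionally on $V$. Generate the responses to all other treatments from an independent uniform variable. This proves part 1.

For part 2, take any compatible model and round its outcomes down at the corners of the cube. This gives a model for Step 3. Rounding down preserves $Y\le Y'$, so (8) applies. ∎

### Proof of Proposition 5

Let $W_1$ be the transportation distance with ground metric $\|\cdot\|_1$. Naor and Schechtman [2007] proved that every embedding into $L^1$ of the probability measures on $\{0,\dots,n\}^2$ with this distance has distortion at least a constant times $\sqrt{\log n}$.

Suppose that $\text{N-CPICE}^L\le C\cdot\mathrm{CPICE}$ for all finite experiments satisfying Assumption 2 with outcomes in such grids. The infimum is attained by compactness. Each such experiment therefore has a model with
$$\text{P-CPICE}+\text{N-CPICE}\le C'\cdot\mathrm{CPICE},\qquad C'=1+2C.$$

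Take laws $\mu_1,\dots,\mu_h$ on a grid and probability weights $\omega_{ij}$ for $i<j$. Use the $\mu_i$ as old arms. For each $i<j$, add a new arm whose law is that of the coordinatewise maximum under a $W_1$-optimal coupling of $\mu_i$ and $\mu_j$. Compare it with arms $i$ and $j$, each with weight $\omega_{ij}/2$.

Assumption 2 holds, and $\mathrm{CPICE}=\frac12\sum\omega_{ij}W_1(\mu_i,\mu_j)$. By the triangle inequality, some joint law of $Y_i\sim\mu_i$ satisfies
$$\sum\omega_{ij}\,\mathbb E\|Y_i-Y_j\|_1\le C'\sum\omega_{ij}W_1(\mu_i,\mu_j).$$
This holds for all weights. The finite minimax theorem gives one joint law with
$$W_1(\mu_i,\mu_j)\le\mathbb E\|Y_i-Y_j\|_1\le C'W_1(\mu_i,\mu_j)\quad\text{for all }i,j.$$

A diagonal argument and Kolmogorov's extension theorem give such a coupling of all laws with rational masses. By continuity, $\mu\mapsto Y_\mu$ extends to an $L^1$ embedding with distortion at most $C'$. This is impossible for large $n$.

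So some experiment has $\text{N-CPICE}^L>C\cdot\mathrm{CPICE}$. Its CPICE is positive. Otherwise the compared laws would be ordered with equal means, hence equal, and $\text{N-CPICE}^L$ would be zero. ∎

### Proof of Theorem 6

Choose a forest of maximum weight among the pairs of positive mass, and glue ordered couplings along it. This gives $\mathrm{THR}^L\le1-\tau(\kappa)$.

For equality, we may assume that both supports have at least two points, since otherwise $\tau(\kappa)=1$. It suffices to treat $m=4$, as further outcomes can be constant. Identify $\mathcal A$ with $\mathbb Z_A$, where $A=|\mathcal A|$, and $\mathcal B$ with $\{0,\dots,n\}$. Use the prefix code with base $A$ and length $n$. The construction uses digit-shifted versions of the van der Corput–Hammersley point set.

- Old treatment $a$ draws $s$ uniformly from $\mathbb Z_A^n$ and has outcome $\big(c(s_1,\dots,s_n),\ c(s_n+a,\dots,s_1+a)\big)$.
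- New treatment $j$ draws $r$ uniformly from $\mathbb Z_A^n$ and has outcome $\big(c(r_1,\dots,r_j),\ c(r_n,\dots,r_{j+1})\big)$.

Each outcome determines its string. By (1), the switch from $a$ to $j$ is harmless exactly when
$$r_i=s_i+a\,\mathbb I(i>j)\pmod A\qquad\text{for all }i.\tag{9}$$
This is a bijection between $s$ and $r$, so $F_a\preceq F_j$ for all $a$ and $j$.

Fix a subject, with strings $s^a$ and $r^j$, and suppose that the subject's harmless pairs contain a cycle. Let $i\ge1$ be the largest new treatment on the cycle, and let $a\ne a'$ be its two neighbors. Applying (9) at digit $i$ gives $s_i^a=r_i^i=s_i^{a'}$.

Every other new treatment $j$ on the cycle has $j<i$. By (9), the quantity $s_i^{a''}+a''$ is the same for both neighbors $a''$ of $j$. Following the rest of the cycle gives $s_i^a+a=s_i^{a'}+a'$. Hence $a=a'$, a contradiction.

So the harmless pairs of almost every subject form a forest, and $\mathrm{THR}\ge1-\tau(\kappa)$ in every compatible model. The laws do not depend on $\kappa$. ∎

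### Proof of Theorem 7

**Overlapping interventions.** Suppose that $\rho=\pi_0\wedge\pi_1\ne0$. For $\rho\otimes\rho$-almost every pair, the two laws dominate each other and so are equal. Hence $F_x$ equals one law $F_{x^*}$ for $\rho$-almost every $x$. By Fubini's theorem, $F_x\preceq F_{x^*}$ for $\pi_0$-almost every $x$, and $F_{x^*}\preceq F_x$ for $\pi_1$-almost every $x$.

Draw $Z\sim F_{x^*}$, and set $Y_x=Z$ if $F_x=F_{x^*}$. For other $x$, draw $Y_x$ given $Z$ from $\gamma_{x,x^*}$ if $F_x\preceq F_{x^*}$, and from $\gamma_{x^*,x}$ if not. Then $Y_{X^{\pi_0}}\le Z\le Y_{X^{\pi_1}}$ almost surely, and both claims follow.

**Mutually singular interventions.** Partition $\Omega_X$ into Borel sets $\Omega_0$ and $\Omega_1$ carrying $\pi_0$ and $\pi_1$. Include in the exogenous variable a reference pair $(X_0^*,X_1^*)\sim\pi_0\otimes\pi_1$ and outcomes $(A,B)\sim\gamma_{X_0^*,X_1^*}$.

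For $x\in\Omega_0$, draw $Y_x$ from $\gamma_{x,X_1^*}$ given that the second component is $B$. For $x\in\Omega_1$, draw $Y_x$ from $\gamma_{X_0^*,x}$ given that the first component is $A$. Use independent uniform variables for the two sets. This is a compatible model.

Write $A'=Y_{X^{\pi_0}}$, $B'=Y_{X^{\pi_1}}$ and $\mathcal G=\sigma(X_0^*,X_1^*,A,B)$. By Assumption 2, almost surely
$$A\le B,\qquad A'\le B,\qquad A\le B'.\tag{10}$$
Thus $(A'-B')_+\le B-A$. Since $\mathbb E\|B-A\|_1=\mathrm{CPICE}$, part 2 follows.

For part 1, note that $B$ has law $F_{X_1^*}$ given the reference pair. So $X_0^*$ is independent of $(X_1^*,B)$. It follows that $A$ and $A'$ are independent and identically distributed given $(X_1^*,B)$. Likewise, $B$ and $B'$ are independent and identically distributed given $(X_0^*,A)$. By construction, $A'$ and $B'$ are independent given $\mathcal G$.

Let $E$ be the event that $A'$ exceeds $A$ in at most one coordinate. Since $m\le3$, the two vectors cannot each exceed the other in two coordinates. Exchangeability gives $\mathbb P(E)\ge1/2$.

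Let $\beta_i=\mathbb P(B_i'\ge B_i\mid\mathcal G)$ and $\beta=\min_i\beta_i$. Given $(X_0^*,A)$, the variable $\beta_i$ is the upper tail probability of the law of $B_i$, evaluated at $B_i$. Hence $\mathbb P(\beta_i\le u)\le u$, and so $\mathbb P(\beta\le u)\le3u$.

On $E$, let $i$ be the exceptional coordinate, taking $i=1$ if there is none. By (10), every other coordinate $l$ has $A_l'\le A_l\le B_l'$. If also $B_i'\ge B_i$, then $A_i'\le B_i\le B_i'$, and the subject is unharmed. Conditioning on $\mathcal G$ and $A'$ gives
$$\mathbb P(A'\le B')\ge\mathbb E[\mathbb I(E)\,\beta]\ge\int_0^{1/6}\Big(\frac12-3u\Big)\,du=\frac1{24}.$$
This proves part 1. ∎

### Proof of Corollary 8

Proposition 2 covers shifts and $m=1$. Theorem 3, with constant outcomes appended, covers arbitrary couplings for $m\ge2$. For independent interventions, use Theorem 7 when $m\le3$. When $m\ge4$, let $A,B\to\infty$ in Example 2. ∎
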